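\documentclass[10pt]{scrartcl}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\NP}{\textsf{NP}}

\begin{document}

\title{A Constant-Sum Proof of Intractability for the Bi-objective Cable-Trench Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The bi-objective cable-trench problem rates a spanning tree of a rooted graph by its total edge cost and by the total cost of its root paths. L\"ohken and Stiglmayr proved that the problem is intractable, i.e., that it can have exponentially many non-dominated points.

We give a simpler proof of the same bound. We keep their windmill graph, but choose costs for which the two objectives have a constant sum. Every spanning tree is then efficient, so the efficient trees no longer have to be identified and the non-dominated set can be read off in one line. The same pattern of costs yields a direct proof of their second hardness result, which concerns the computation of a further non-dominated point.

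\bigskip
\emph{Keywords: multi-objective optimization, cable-trench problem, intractability, spanning trees, shortest paths}
\end{abstract}

\section{Problem Formulation}

\subsection{Cable-Trench Problem}

A minimum spanning tree connects the vertices of a graph as cheaply as possible, whereas a shortest path tree keeps each of them as close as possible to a given root. In general no tree does both, and \citet{KRY95} quantify how well the two goals can be balanced. The \emph{cable-trench problem} (CTP) of \citet{Vasko02} places them in a common objective. In their application, a trench is paid for once, but every vertex needs a cable of its own to the root.

\begin{definition}[CTP, cf.~\citealt{Vasko02}]
Let $G=(V,E)$ be a connected graph with root $v_0$ and edge costs $c(e)\geq 0$. For a spanning tree $T$, write $P(v)$ for the path in $T$ between $v_0$ and $v$, and put
\[
c_\gamma(T)=\sum_{v\in V}\sum_{e\in P(v)}c(e),\qquad c_\tau(T)=\sum_{e\in T}c(e).
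\]
Given weights $\gamma,\tau\geq0$, the CTP asks for a spanning tree minimizing $\gamma\,c_\gamma(T)+\tau\,c_\tau(T)$.
\end{definition}

\citet{Vasko02} derive the \NP-hardness of the CTP from a result of Eppstein. \citet{Benedito21} show that it is also hard to approximate within some constant factor greater than one, and a recent approximation algorithm is due to \citet{Perner26}. In the \emph{generalized} CTP of \citet{Vasko16}, each edge has separate cable and trench costs. \citet{Davis23} study this variant on graphs glued together from trees and cycles. Among other things, they use that costs add up when graphs are glued at their roots.

The bi-objective version is due to \citet{LS23}. They prove that it is intractable (their Theorem~2.7) and that the associated STOP problem is \NP-complete (their Theorem~2.5). Theirs are the only earlier proofs of these statements known to us.

In this note we simplify the proof of intractability. After fixing notation in Section~\ref{sec:bi}, we explain the choice of costs in Section~\ref{sec:sum}. The proof itself is in Section~\ref{sec:intractable} and uses only the definitions. Independently of it, Section~\ref{sec:stop} treats the STOP problem.

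\subsection{Bi-Objective Cable-Trench Problem}\label{sec:bi}

We use the standard notions of Pareto optimality, see, e.g., \citet{Ehrgott05}. For $y,y'\in\mathbb R^2$, we write $y\leqq y'$ if the inequality holds in both components. If in addition $y\neq y'$, then $y$ \emph{dominates} $y'$, and in that case $y$ has the strictly smaller component sum.

\begin{definition}[BCTP, cf.~\citealt{LS23}]
The \emph{bi-objective cable-trench problem} (BCTP) is to minimize
\[
f(T)=\bigl(c_\gamma(T),c_\tau(T)\bigr)
\]
over the spanning trees $T$ of $G$. Let $Y$ be the set of all outcome vectors $f(T)$. The \emph{non-dominated set} $Y_N$ consists of the points of $Y$ that no point of $Y$ dominates, and $T$ is \emph{efficient} if $f(T)\in Y_N$. In the generalized problem (BGCTP), the first objective is evaluated with edge costs $s_e\geq0$ and the second with edge costs $t_e\geq0$.
\end{definition}

A problem is \emph{intractable} if $|Y_N|$ is not bounded by any polynomial in the size of the instance. The \emph{ideal point} is the vector of the two individual minima. It is feasible exactly when one tree minimizes both objectives. In algorithmic statements, costs are integers written in binary.

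\section{Theoretical Results}

\subsection{Instances With a Constant Objective Sum}\label{sec:sum}

The classical intractability proofs for bi-objective shortest paths \citep{Hansen80} and spanning trees \citep{HR94} combine two ideas. Powers of two make the outcome vectors distinct, and a constant objective sum makes all of them non-dominated. With two cost coefficients per edge, the sum can be controlled edge by edge. The BCTP has only one coefficient per edge, so we control the sum triangle by triangle instead.

\begin{example}\label{ex:triangle}
Consider a triangle whose two root edges cost $a$ and $d$, and whose outer edge costs $b$. It has the following three spanning trees.
\begin{center}\upshape
\begin{tabular}{ccccc}
\toprule
 & & & \multicolumn{2}{c}{$f(T)$ for $(a,d,b)$ equal to}\\
edges used & $f(T)$ & $c_\gamma+c_\tau$ & $(3,4,2)$ & $(2,2,1)$\\
\midrule
$a,d$ & $(a+d,\ a+d)$ & $2a+2d$ & $(7,7)$ & $(4,4)$\\
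$a,b$ & $(2a+b,\ a+b)$ & $3a+2b$ & $(8,5)$ & $(5,3)$\\
$d,b$ & $(2d+b,\ d+b)$ & $3d+2b$ & $(10,6)$ & $(5,3)$\\
\bottomrule
\end{tabular}
\end{center}
The three sums agree if and only if $a=d=2b$.
\end{example}

\citet{LS23} join triangles at the root to form a windmill, with costs $(3,4,2)$ scaled by powers of ten. They then have to determine which trees are efficient. For this they separate the triangles by decimal digits, discard the third tree of each triangle by a dominance argument, and conclude that all remaining combinations are efficient and have distinct outcomes. We use their graph with the costs $(2,2,1)$ scaled by powers of two. No tree is dominated, and only the count remains.

\subsection{Computational Hardness}

\subsubsection{Intractability}\label{sec:intractable}

\begin{theorem}[cf.~\citealt{LS23}, Theorem~2.7]\label{thm:main}
The BCTP is intractable. More precisely, for every $m\geq1$ there is an instance with $2m+1$ vertices, $3m$ edges and costs in $\{1,\dots,2^m\}$ for which $|Y_N|=2^m$.
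\end{theorem}

\begin{proof}
Take $m$ triangles that share the root $v_0$ and are otherwise disjoint. In triangle $k=0,\dots,m-1$, let both root edges cost $2\cdot2^k$ and let the outer edge cost $2^k$. The spanning trees are obtained by deleting one arbitrary edge from each triangle, and each root path stays within one triangle. Hence the contribution of triangle $k$ to $f(T)$ is
\begin{align*}
2^k\,(2+2,\ 2+2)&=2^k\,(4,4) &&\text{if its outer edge is not in $T$,}\\
2^k\,(2+3,\ 2+1)&=2^k\,(5,3) &&\text{if its outer edge is in $T$.}
\end{align*}
Put $W=2^m-1$ and let $z$ be the total cost of the outer edges in $T$. Summing over $k$ gives
\[
f(T)=(4W+z,\ 4W-z).
\]
By binary expansion, $z$ takes exactly the $2^m$ values $0,\dots,W$. The resulting points all have component sum $8W$, so none dominates another. Thus $|Y_N|=2^m$, while the instance is encoded in $O(m^2)$ bits.
\end{proof}

With $n=2m$ non-root vertices, this is the bound $2^{n/2}$ of \citet{LS23}. Setting $s_e=t_e=c(e)$ transfers it to the generalized problem.

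\begin{corollary}[cf.~\citealt{LS23}, Corollary~2.8]
Theorem~\ref{thm:main} also holds for the BGCTP.
\end{corollary}

\subsubsection{Complexity of the STOP Problem}\label{sec:stop}

Given an instance and a set $M\subseteq Y_N$ of points already found, the \emph{STOP problem} asks for a point of $Y_N\setminus M$, or for the answer that $M=Y_N$. As this is a search problem, we understand its \NP-completeness as equivalence to an \NP-complete problem under polynomial-time Turing reductions.

\citet{LS23} deduce hardness from the theorem of \citet{Vasko02} on minimizing $c_\gamma$ among minimum spanning trees, which in turn rests on Eppstein's reduction from 3-SAT. We avoid both results by replacing the outer edge of the $(2,2,1)$ triangle with an arbitrary graph.

A \emph{dominating set} of a graph $H$ is a vertex set $D$ such that every vertex outside $D$ has a neighbor in $D$. Given $H$ and $k$, it is \NP-complete to decide whether there is such a set with at most $k$ vertices \citep[Problem GT2]{GJ79}. The link between covering problems and spanning trees of depth two is well known, see, e.g., \citet{AP99}. Here the objective sum takes the place of the depth constraint.

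\begin{theorem}[cf.~\citealt{LS23}, Theorem~2.5]\label{thm:stop}
The STOP problem for the BCTP is \NP-complete in the above sense, even for instances with costs in $\{1,2\}$ whose ideal point is infeasible.
\end{theorem}

\begin{proof}
Let $H$ be a graph with $n$ vertices and, without loss of generality, at least one edge. Give its edges cost $1$, and join a new root $v_0$ to each of its vertices at cost $2$. Let $T$ be a spanning tree in which $v_0$ has $k$ children. These have path cost $2$. Every other vertex of $H$ has path cost at least $3$, with equality exactly for the grandchildren of $v_0$. Therefore
\begin{equation}\label{eq:cone}
c_\gamma(T)\geq 3n-k,\qquad c_\tau(T)=n+k.
\end{equation}
If equality holds, the children of $v_0$ form a dominating set of $H$. Conversely, a dominating set $D$ of size $k$ gives a tree with equality: join $D$ to $v_0$, and join every other vertex of $H$ to one neighbor in $D$. By \eqref{eq:cone}, no tree has objective sum below $4n$, so a tree with equality is efficient. It follows that
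\[
(3n-k,\ n+k)\in Y_N\quad\Longleftrightarrow\quad H\text{ has a dominating set of size }k.
\]
Since $c_\tau$ takes at most $n$ values, $|Y_N|\leq n$. Starting from $M=\emptyset$, at most $n+1$ calls to STOP therefore list $Y_N$ and solve the dominating set problem. Moreover, the ideal point is infeasible. Indeed, by \eqref{eq:cone} only the star at $v_0$ minimizes $c_\gamma$, and any tree containing an edge of $H$ has a smaller value of $c_\tau$.

For the reduction in the other direction, take any instance and any $M\subseteq Y_N$. Call a tree $T$ \emph{new} if no $y\in M$ satisfies $y\leqq f(T)$. Each point of $Y_N\setminus M$ comes from a new tree, so $M=Y_N$ if no new tree exists. Otherwise, a new tree of minimum objective sum gives a point of $Y_N\setminus M$, because a tree dominating it would be new and have a smaller sum. Deciding whether some new tree contains a given edge set and has objective sum at most $B$ is in \NP. With an oracle for this question, binary search on $B$ followed by fixing the edges one at a time solves STOP in polynomial time.
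\end{proof}

The first part of the proof applies to the BGCTP with $s_e=t_e=c(e)$, and the second part applies without change.

\begin{corollary}[cf.~\citealt{LS23}, Corollary~2.6]
Theorem~\ref{thm:stop} also holds for the BGCTP.
\end{corollary}

\section{Concluding Remarks}

Both hardness results of \citet{LS23} can be traced to one exchange. If root edges cost twice as much as the other edges, then moving a leaf from the root to a child of the root saves exactly as much trench as it adds cable. On a windmill these exchanges are independent, and scaling them by powers of two gives exponentially many non-dominated points. When the root is joined to an arbitrary graph, making as many of them as possible is the dominating set problem.

The two effects occur separately. The instances of Theorem~\ref{thm:main} have an exponentially large non-dominated set that is known explicitly. Those of Theorem~\ref{thm:stop} have at most $n$ non-dominated points, which are \NP-hard to list.

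\end{document}
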